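# The exact tail condition for well-posed training of infinitely deep ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training of infinitely deep and arbitrarily wide ResNets is modeled by a gradient flow for the Conditional Optimal Transport distance. For residuals with one hidden layer, Barboni, Peyré and Vialard proved that this flow is unique when the initial weights are bounded. We determine how far that assumption can be relaxed, among initializations with a finite fourth moment. If $m(r)$ is the proportion of neurons whose initial weights exceed $r$, the flow is unique whenever $\int^\infty \log(1/m(r))\,r^{-2}\,dr=\infty$. Conversely, for every non-affine activation with two bounded continuous derivatives, and every weight distribution for which the integral converges, we construct a training problem with a continuum of gradient flows. Laplace tails therefore guarantee uniqueness, while stretched exponential and log-normal tails do not. For the cosine, GeLU and Swish activations, uniqueness fails with the square loss and one data point, under the hypotheses of the local convergence theorem, and even at width one. The different flows then converge exponentially fast to different interpolating networks.

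*Keywords:* Residual neural networks, Neural ODEs, mean-field gradient flows, non-uniqueness, Osgood condition.

## 1 Introduction

Mean-field models describe the training of a wide neural network by an evolution equation for the distribution of its weights [CB18; MMN18]. For Residual Neural Networks (ResNets) one can also let the depth tend to infinity, which gives a mean-field Neural Ordinary Differential Equation (NODE) [Che+18; Lu+20; Din+22]. Barboni, Peyré and Vialard [BPV24] identified its training as a gradient flow for the Conditional Optimal Transport (COT) distance, and proved local convergence to a global minimizer.

Such a model predicts the outcome of training only if its solution is unique. The general uniqueness theorem [BPV24, Thm. 3.3] requires a bounded Hessian in the parameters, which excludes nonlinear Single Hidden Layer (SHL) residuals. For these, uniqueness is obtained from compactly supported initializations [BPV24, App. A], whereas the convergence theorem allows any initialization with a second moment. We show that a restriction on the tails is necessary, and we find the exact one.

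**Notations.** Depth is denoted by $s\in[0,1]$ and training time by $t\ge0$. A dot is a derivative in $t$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\mu_0)$, where $\mu_0$ is the initialization. Positive constants $c,C$ may change from line to line.

### 1.1 Mean-field NODEs and their training

A neuron is a triple $\omega=(u,w,b)\in\Omega=\mathbb R^d\times\mathbb R^d\times\mathbb R$, with outer weight $u$ and inner weights $(w,b)$. It computes $\phi(\omega,x)=u\,\sigma(w^\top x+b)$. The following assumption is always in force.

**Assumption 1.** The activation $\sigma$ is $\mathcal C^2$, with $\sigma'$ and $\sigma''$ bounded. The loss $\ell\ge0$ is smooth, and the distribution of the data $(x,y)$ has compact support.

A network is a probability measure $\mu$ on $[0,1]\times\Omega$ with finite second moment and uniform first marginal. Its residual at depth $s$ is $F_s=\int\phi(\omega,\cdot)\,d\mu(\omega|s)$. For a data point $(x,y)$, the forward and backward equations are

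$$\partial_s x=F_s(x),\quad x(0)=x,\qquad\qquad \partial_s p=-\mathrm DF_s(x)^\top p,\quad p(1)=-\nabla_x\ell(x(1),y). \tag{1}$$

Our adjoint variable $p$ is the opposite of the one in [BPV24]. The output is $\mathrm{NODE}_\mu(x)=x(1)$ and the risk is $L(\mu)=\mathbb E\,\ell(x(1),y)$. The COT distance is given by $\mathsf d(\mu,\mu')^2=\int_0^1\mathcal W_2(\mu(\cdot|s),\mu'(\cdot|s))^2ds$.

**Definition 1.1** (Gradient flow [BPV24]). A gradient flow is a locally $\mathsf d$-absolutely continuous curve $(\mu_t)_{t\ge0}$ such that

$$\partial_t\mu_t+\operatorname{div}_\omega(v[\mu_t]\mu_t)=0,\qquad v[\mu](s,\omega)=\mathbb E\,\mathrm D_\omega\phi(\omega,x(s))^\top p(s).$$

We use three facts from [BPV24, Prop. 3.2, Cor. 3.2–3.3 and App. A].

* **(F1)** Every gradient flow is the image of $\mu_0$ under $(s,\omega)\mapsto(s,\theta_t(s,\omega))$, where $\dot\theta_t=v[\mu_t](s,\theta_t)$ and $\theta_0=\omega$.
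* **(F2)** Along a gradient flow the forward equation can be differentiated at almost every $t$, and $L(\mu_0)-L(\mu_t)=\int_0^t\|\dot\theta_\tau\|^2d\tau$.
* **(F3)** Exactly one gradient flow starts from each compactly supported $\mu_0$.

Our results are stated with the following quantity.

**Definition 1.2** (Tail integral). For a probability measure $\pi$ on $[0,\infty)$, let $m(r)=\pi((r,\infty))$ and

$$\mathcal I(\pi)=\int_1^\infty\log\frac1{m(r)}\,\frac{dr}{r^2}\in[0,\infty].$$

We write $m_j=m(2^j)$. Since $m$ is monotone, $\mathcal I(\pi)$ is finite if and only if $\sum_j2^{-j}\log(1/m_j)$ is. Finiteness is unaffected by translating or dilating $\pi$. The integral is infinite for bounded, Gaussian and Laplace weights. It is finite for log-normal weights, and for $m(r)=e^{-r^\gamma}$ with $\gamma<1$. For tails of the form $\exp(-r/\log^\gamma r)$, it is infinite exactly when $\gamma\le1$.

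### 1.2 Related works and contributions

**Well-posedness of mean-field training.** For shallow networks, Chizat and Bach [CB18] assume compact support, at least of the outer weights. Nguyen and Pham [NP23] treat sub-Gaussian weights in multilayer networks by truncation. The closest recent result is that of Petit, Poon and Peyré [PPP26, Thm. 1], who prove well-posedness of shallow models from sub-Gaussian initializations. They also remark that, for bounded activations, the condition on the inner weights could be removed. These works give sufficient conditions only. We know of no earlier example of non-uniqueness for SHL residuals with a smooth activation.

**Osgood conditions.** Our uniqueness proof adapts the arguments of Osgood [Osg98] and Yudovich [Yud95]. Exponential moments are a familiar way to handle locally Lipschitz mean-field equations [BCC11], and Scheutzow [Sch87] showed that such equations can have several solutions. Sharp integral tests for uniqueness were recently obtained for the continuity equation [CK26] and for a class of vortex arrays in the Euler equation [Hou+26]. In our problem the vector field cannot be designed freely. It is the gradient of a risk, and both the activation and the weight distribution are prescribed.

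**Contributions.** We prove that the condition $\mathcal I=\infty$ is sufficient for uniqueness (Theorem 2.1). Our main contribution is its necessity, which we establish by three constructions. Each works for *every* $\pi$ with a fourth moment and $\mathcal I(\pi)<\infty$.

* Proposition 3.1 gives a problem whose flow is unique at every finite depth, but not at infinite depth.
* Theorem 3.1 gives one three-point dataset on which uniqueness fails for every non-affine activation. This makes the criterion exact (Corollary 3.1).
* Theorem 4.1 shows that the hypotheses of the convergence theorem [BPV24, Thm. 4.2] do not restore uniqueness, even of the trained network.

## 2 Well-posedness under a tail condition

We attach two functions to the initial position of a neuron. The first is $W=1+|\omega|$. The second is $S=1+|u|$ if $\sigma$ is bounded, and $S=W$ otherwise.

### 2.1 A priori estimates

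**Lemma 2.1.** *Assume $\int W^4d\mu_0\le A$ and let $T>0$. The following estimates hold along gradient flows from $\mu_0$ at times $t\le T$. The constants depend only on $A,T,\sigma,\ell$ and a bound on the data.*

*(a) $|x|+|p|\le C$, $\ |\theta_t|\le CW$ and $|u_t|+|\dot\theta_t|\le CS$.*

*(b) Let $\theta,\theta'$ be two states of such flows, possibly at different times. Let $(x,p)$ and $(x',p')$ solve (1) for these states and for two data points at distance $\varepsilon$. Then*

$$\sup_s\big(|x-x'|+|p-p'|\big)\le C\big(\|\theta-\theta'\|+\varepsilon\big).$$

*(c) For two flows with the same data, $|\dot\theta-\dot\theta'|\le C\big(S|\theta-\theta'|+W^2\|\theta-\theta'\|\big)$.*

*Proof.* By (F2), $\|\theta_t-\theta_0\|^2\le tL(\mu_0)$, so the second moments stay bounded. We have $|\phi|\le C(1+|x|)(1+|\omega|)^2$ and $|\mathrm D_x\phi|\le C|\omega|^2$, hence Grönwall's lemma bounds $x$ and $p$. With $z=w^\top x+b$, the characteristics solve

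$$\dot u=\mathbb E\,\sigma(z)p,\qquad(\dot w,\dot b)=\mathbb E\,\langle p,u\rangle\,\sigma'(z)\,(x,1). \tag{2}$$

Thus $|\dot\theta|\le C(1+|\theta|)$. If $\sigma$ is bounded, we also have $|\dot u|\le C$ and $|\dot\theta|\le C(1+|u|)$. This proves (a).

Next, the bounds on $\sigma'$ and $\sigma''$ give

$$\begin{aligned}|\phi(\theta,x)-\phi(\theta',x')|&\le C\big(W|\theta-\theta'|+W^2|x-x'|\big),\\ |\mathrm D_x\phi(\theta,x)-\mathrm D_x\phi(\theta',x')|&\le C\big(W^2|\theta-\theta'|+W^3|x-x'|\big).\end{aligned} \tag{3}$$

We integrate these against $\mu_0$, use the Cauchy–Schwarz inequality, and apply Grönwall's lemma first to $x-x'$ and then to $p-p'$. This proves (b). Finally $|z-z'|\le C(|\theta-\theta'|+W|x-x'|)$, so (c) follows from (2) and (b). ∎

In particular, (b) gives $|\partial_tx|+|\partial_tp|\le C\|\dot\theta_t\|\le C$ for almost every $t$. The next lemma lets us construct flows by approximation.

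**Lemma 2.2** (Compactness). *Let $\mu_0^n\to\mu_0$ narrowly, with bounded fourth moments. Let $G$ be Lipschitz and $\varepsilon_n\to\varepsilon$. Let $(\mu^n_t)$ be a gradient flow from $\mu_0^n$ for the data $(x+\varepsilon_nG(x,y),y)$. Then a subsequence converges narrowly, at every time, to a gradient flow from $\mu_0$ for the data $(x+\varepsilon G(x,y),y)$. The variables $x^n,p^n$ converge uniformly on bounded time intervals.*

*Proof.* Fix a bounded time interval. By Lemma 2.1, $x^n$ and $p^n$ are uniformly bounded, and uniformly Lipschitz in $t$ and in the data point. They are uniformly $\frac12$-Hölder in $s$, because $\int_{[s,s']\times\Omega}W^2d\mu_0^n\le C|s-s'|^{1/2}$. Ascoli's theorem and a diagonal extraction give limits $x,p$.

The velocity fields (2) then converge locally uniformly. They are locally Lipschitz in $\omega$ and of linear growth, uniformly in $n$. Hence the characteristics $\theta^n$ converge locally uniformly to the characteristics $\theta$ of the limit field. Let $\mu_t$ be the corresponding image of $\mu_0$.

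Write (1) as integral equations against $\mu_0^n$. The integrands converge locally uniformly and are bounded by $CW^2$, which is uniformly integrable. Moreover $\mu_0(\{s\}\times\Omega)=0$ for each $s$. We may therefore pass to the limit, so $x,p$ solve (1) for $\mu_t$. Finally, $\mathsf d(\mu_t,\mu_{t'})\le\|\theta_t-\theta_{t'}\|\le C|t-t'|$. ∎

### 2.2 Existence and uniqueness

**Theorem 2.1.** *If $\mu_0$ has a finite fourth moment, there exists a gradient flow starting from $\mu_0$. It is unique if the law $\pi$ of $S$ under $\mu_0$ satisfies $\mathcal I(\pi)=\infty$.*

*Proof.* For existence, project $\omega$ onto the ball of radius $n$, and apply (F3) and Lemma 2.2.

For uniqueness, take two flows on $[0,T]$ and set $D(t)=\|\theta_t-\theta_t'\|$. For $r\ge1$, we use Lemma 2.1(c) on $\{S\le r\}$ and the bound $|\dot\theta|+|\dot\theta'|\le CS$ on $\{S>r\}$. Hölder's inequality gives

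$$\dot D\le C\big(rD+m(r)^{1/4}\big)\quad\text{for a.e. }t. \tag{4}$$

If $m(r)=0$ for some $r$, Grönwall's lemma concludes. Otherwise $q_j=2^{-j}m_j^{1/4}$ decreases strictly to $0$, and $\dot D\le C2^jD$ whenever $D\ge q_j$. So $D$ needs a time at least $c2^{-j}\log(q_{j-1}/q_j)$ to rise from $q_j$ to $q_{j-1}$. Since $D(0)=0$, reaching a value $q_i$ takes a time at least

$$c\sum_{j=i+1}^{J}2^{-j}\log\frac{q_{j-1}}{q_j}\ \ge\ \frac c2\sum_{j=i+1}^{J}2^{-j}\log\frac1{q_j}-c\,2^{-i-1}\log\frac1{q_i}$$

for every $J>i$. The right-hand side diverges as $J\to\infty$. Hence $D\equiv0$. ∎

**Remark 2.1** (FixUp initialization). If $\sigma$ is bounded and $u=0$ initially, then $S=1$. Theorem 2.1 thus gives well-posedness for the Gaussian and Matérn initializations of [BPV24, Sec. 4.3], which are not compactly supported.

## 3 Non-uniqueness of gradient flow curves

From now on, except in Corollary 3.1, $\pi$ is a law on $[0,\infty)$ with finite fourth moment and $\mathcal I(\pi)<\infty$.

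The constructions share one mechanism. A neuron with an outer weight of size $2^j$, placed at an unstable equilibrium, is dislodged by a force of size $\alpha$ within a time of order $2^{-j}\log(1/\alpha)$. Once these neurons have moved, they exert a force of roughly $m_j$ on the neurons of size $2^{j-1}$. The delays are summable precisely when $\mathcal I(\pi)<\infty$, so the process can start from $j=\infty$. The main difficulty is to rule out cancellations between the forces.

**Approximating problems.** The outer weights will be proportional to a scalar $U$ such that $|U|$ has law $\pi$. In the $n$-th approximation we clip $U$ to $[-2^{n+1},2^{n+1}]$ and shift the inputs by an amount of order $\varepsilon\le1/n$. The flow is then unique by (F3). We study it on $[0,T_0]$, with $T_0\le1$, and write $\delta=T_0+\varepsilon$.

The proofs also involve a radius $a\le\frac12$ and a first scale $j_0$. The constants $c,C$ never depend on $a,T_0,j_0,n,\varepsilon$. We first choose $a$ small, then $T_0$ small and $j_0$ large, and finally $n$ large.

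**Lemma 3.1** (Cascade). *Let $\alpha_j\in(0,1]$ satisfy $\sum_j2^{-j}\log(2/\alpha_j)<\infty$. For each large $n$, let $\Delta^n_j$, $j_0\le j\le n+1$, be functions on $[0,T_0]$ with $\Delta^n_{n+1}\ge1/(2n)$. Assume that, for $j_0\le j\le n$, $\alpha\in(0,1]$ and $t\ge0$,*

$$\Delta^n_{j+1}\ge\alpha\ \text{ on }[t,T_0]\quad\Longrightarrow\quad\Delta^n_j\ge\alpha_j\ \text{ on }\big[t+C2^{-j}\log(2/\alpha),\,T_0\big]. \tag{5}$$

*Then for every $t\in(0,T_0]$ there is an index $i$ such that $\Delta_i^n\ge\alpha_i$ on $[t,T_0]$ for all large $n$.*

*Proof.* By descending induction, $\Delta^n_i\ge\alpha_i$ after the time

$$C2^{-n}\log(4n)+C\sum_{j\ge i}2^{-j}\log(2/\alpha_{j+1}).$$

This is smaller than $t$ when $i$ and $n$ are large. ∎

### 3.1 An example caused by infinite depth

In our first example, each scale acts on the next one through the forward pass.

**Proposition 3.1.** *Let $d=1$ and $\sigma=1-\cos$. Consider the data point $(x,y)=(0,1)$, the loss $\frac12(x-y)^2$, and the initialization with $(u,w,b)=(U,1,0)$, $U\sim\pi$, in every layer. The constant curve is a gradient flow. There is also a gradient flow with $L(\mu_t)<L(\mu_0)$ for every $t>0$.*

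*Proof.* The constant curve is a flow because $\sigma(0)=\sigma'(0)=0$.

Consider the approximation with input $\varepsilon=1/n$. Lemma 2.1 gives $|x|+|p-1|\le C\delta$. Since $\dot u=p\sigma(z)\ge0$, we have $F_s\ge0$. Thus $x(t,s)$ is nondecreasing in $s$, and $x\ge\varepsilon$. Differentiating the forward equation in $t$ gives $\partial_s(p\,\partial_tx)=\int|\dot\theta|^2d\mu_0(\cdot|s)$, and therefore

$$x(t,s)\ge\varepsilon+\frac12\int_0^t\int_{[0,s]\times\Omega}|\dot\theta_\tau|^2\,d\mu_0\,d\tau. \tag{6}$$

We check (5) for $\Delta^n_j(t)=x(t,2^{-j})$. Take a neuron with $s\in[2^{-j-1},2^{-j}]$ and $U>2^j$, and follow it until $|\theta-\theta_0|$ reaches $a$. It satisfies $\dot b=pu\sin z$, with $z=wx+b$ and $|z|\le1$. While $z\ge0$ we have $b\ge0$, hence $z\ge x/2+b>0$. So $z$ stays positive and $\dot b\ge c2^j(x+b)$.

If $\Delta^n_{j+1}\ge\alpha$ from time $t$ on, this gives $b(t+\tau)\ge\alpha(e^{c2^j\tau}-1)$. The neuron has thus moved by $a$ before time $t+C2^{-j}\log(2/\alpha)$. By the Cauchy–Schwarz inequality, it then has $\int|\dot\theta|^2d\tau\ge a^2$. By (6), property (5) holds with $\alpha_j=a^22^{-j-2}m_j$.

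Lemmas 3.1 and 2.2 now give a flow for the original problem with $x(t,1)>0$ on $(0,T_0]$. This flow is not constant on any interval $[0,t]$, and (F2) concludes. ∎

**Remark 3.1** (Finite depth). Replace the ODE by finitely many infinitely wide residual layers with the same initialization. The first layer always receives the input $0$. Whatever the adjoint variable, its neurons lie at zeros of the locally Lipschitz field (2), so they never move. The second layer then receives $0$, and so on. At every finite depth, the constant curve is the only flow.

### 3.2 General activations

For a monotone activation such as $\tanh$, a displaced neuron changes the outputs at first order, with no definite sign. We recover a sign from the way the network transforms under dilations of its state.

Let $d=1$ and take the Cauchy loss $\ell(x,y)=\log(1+(x-y)^2)$ of robust regression. Primes on $\ell$ are derivatives in $x$. The data distribution has three atoms:

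| probability | $x$ | $y$ | $\bar p=-\ell'(x,y)$ | $\ell''(x,y)$ |
|---|---|---|---|---|
| $1/5$ | $10/3$ | $16/3$ | $4/5$ | $-6/25$ |
| $1/2$ | $5/6$ | $1/3$ | $-4/5$ | $24/25$ |
| $3/10$ | $-5/6$ | $-1/3$ | $4/5$ | $24/25$ |

It is chosen so that

$$\mathbb E\,\bar p=\mathbb E\,\bar px=0,\qquad\mathbb E\,\bar px^2=\tfrac53,\qquad x\ell''=\ell'\ \text{ at each atom}. \tag{7}$$

If $\sigma$ is not affine, then $(\sigma')^2$ is not constant. Hence there is a point $b_*$ with $\sigma'(b_*)\sigma''(b_*)\ne0$.

**Theorem 3.1.** *Assume $\sigma$ is not affine, and take the above loss and data. Initialize every layer with $(u,w,b)=(U,0,b_*)$, where $U$ is symmetric and $|U|\sim\pi$. Then for every $t_0\in[0,\infty]$ there is a gradient flow with $\mu_t=\mu_0$ for $t\le t_0$ and $L(\mu_t)<L(\mu_0)$ for $t>t_0$.*

*Proof.* Replacing $\sigma$ by $-\sigma$ or by $\sigma(-\,\cdot)$ only changes signs of the parameters. We may thus assume $\sigma'(b_*)>0$ and $\sigma''(b_*)>0$.

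At $\mu_0$ all residuals vanish, so $x(s)=x$ and $p(s)=\bar p$. By (2) and (7), $\mu_0$ is stationary. It suffices to treat $t_0=0$, since the other flows are obtained by waiting.

*Step 1: the decrease of the risk.* Consider the approximation with inputs $x+\varepsilon\bar p$, where $\varepsilon=1/n$. Clipping preserves symmetry, so the residuals still vanish at $t=0$. Let $L_*=\mathbb E\,\ell(x,y)$ be the initial risk of the original problem. Let $\Delta(t)$ be $L_*$ minus the risk of the approximation at time $t$, and let $D(t)=\|\theta_t-\theta_0\|$. We have $\Delta(0)=\frac{16}{25}\varepsilon+O(\varepsilon^2)$, so (F2) gives

$$\Delta(t)\ge\frac\varepsilon2+\int_0^t\|\dot\theta\|^2d\tau,\qquad(\varepsilon+D(t))^2\le4\delta\,\Delta(t). \tag{8}$$

*Step 2: the sign of the force.* The force on the weight $w$ at $w=0$ is proportional to $M(t,s)=\mathbb E[p(t,s)x(t,s)]$. We claim that

$$M=\psi+\dot P,\qquad\text{where}\quad P(t,s)=\frac12\int_{[s,1]\times\Omega}w_t^2\,d\mu_0\quad\text{and}\quad\psi(t,s)\ge\frac{\Delta(t)}2. \tag{9}$$

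We begin at $s=1$. By (7), the function $2\ell-x\ell'$ has zero derivative at each atom, and its mean over the atoms is $2L_*$. By Lemma 2.1(b), the outputs are within $C(\varepsilon+D)$ of the atoms. Taylor's formula and (8) yield

$$M(t,1)\ge(2-C\delta)\,\Delta(t).$$

Next, set $H(t,s)=\mathbb E[pF_s(x)]$. Equations (1) and (2) give

$$\partial_sM=H-\mathbb E[p\,x\,F_s'(x)]=H-\int w\dot w\,d\mu_0(\cdot|s).$$

This is a version in depth of the balance laws of homogeneous networks [DHL18]. It gives the decomposition in (9) with $\psi=M(t,1)-\int_s^1H$.

It remains to bound $H$. We have $H(0,s)=0$ and

$$\partial_tH=\int|\dot\theta|^2d\mu_0(\cdot|s)+\mathbb E\big[F_s(x)\,\partial_tp+p\,F_s'(x)\,\partial_tx\big].$$

As the residuals vanish at $t=0$, (3) gives $\int_0^1(|F_s(x)|+|F'_s(x)|)\,ds\le CD$. Recall also that $|\partial_tx|+|\partial_tp|\le C\|\dot\theta\|$. Therefore

$$\int_s^1H\le\int_0^t\|\dot\theta\|^2d\tau+C\Big(\int_0^t\|\dot\theta\|\,d\tau\Big)^2\le(1+C\delta)\,\Delta(t).$$

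This proves (9) for small $\delta$.

*Step 3: amplification.* Take a neuron at any depth with $U>2^j$ and $j\ge j_0$. We follow it until $|\theta-\theta_0|$ reaches $a$. By (2),

$$\dot w=\lambda w+gM,\qquad g=u\,\sigma'(b),\qquad\lambda=u\int_0^1\mathbb E\big[p\,x^2\sigma''(rwx+b)\big]dr.$$

For small $a$ and $\delta$, (7) and the continuity of $\sigma''$ give $\lambda,g\ge cU$. We also have $|\dot u|\le C$. Since $\mathbb E\,\bar p=0$, we have $|\dot b|\le CU(a+\delta)$. Consequently

$$|\dot g|\le C+CU^2(a+\delta)\le\lambda g$$

once $a,\delta$ are small and $j_0$ is large. With $\Lambda(t)=\int_0^t\lambda$, the function $\chi=ge^{-\Lambda}$ is thus positive and nonincreasing. Since $P\ge0$ and $P(0,s)=0$, integration by parts gives $\int_0^t\chi\dot P\ge0$. By (9),

$$w(t)=e^{\Lambda(t)}\int_0^t\chi M\,d\tau\ \ge\ \frac12\int_0^tg(\tau)\,e^{\Lambda(t)-\Lambda(\tau)}\Delta(\tau)\,d\tau.$$

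Suppose $\Delta\ge\alpha$ from time $t$ on. Then $w(t+\tau)\ge\frac\alpha2(e^{c2^j\tau}-1)$, so the neuron has moved by $a$ before time $t+C2^{-j}\log(2/\alpha)$. It then has $\int|\dot\theta|^2d\tau\ge a^2$. These neurons have total mass $m_j/2$. By (8), property (5) holds with $\Delta^n_j=\Delta$ and $\alpha_j=a^2m_j/2$.

Lemmas 3.1 and 2.2 give a flow with $L(\mu_t)<L_*$ on $(0,T_0]$, and hence for all $t>0$. ∎

Combining Theorems 2.1 and 3.1 gives the announced criterion.

**Corollary 3.1.** *Let $\sigma$ be non-affine, and let $\pi$ be any law on $[0,\infty)$ with finite fourth moment. The following are equivalent.*

1. *$\mathcal I(\pi)=\infty$.*
2. *For every dimension, loss and data distribution, exactly one gradient flow starts from each initialization with $|u|\sim\pi$ and bounded inner weights.*

*If $\sigma$ is bounded, the equivalence also holds when the inner weights are only required to have a finite fourth moment.*

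**Remark 3.2** (Speed of separation). Let $m(r)=e^{-r^\gamma}$ with $0<\gamma<1$. The sum in the proof of Lemma 3.1 is then of order $2^{-i(1-\gamma)}$. For small $t$, and with a constant depending on the construction, the flow with $t_0=0$ satisfies

$$L(\mu_0)-L(\mu_t)\ge\exp\big(-Ct^{-\gamma/(1-\gamma)}\big).$$

The exponent is optimal. Comparing any flow with the constant one in (4), with $r=ct^{-1/(1-\gamma)}$, gives $L(\mu_0)-L(\mu_t)\le CD(t)\le\exp(-ct^{-\gamma/(1-\gamma)})$.

## 4 Non-uniqueness under the local Polyak–Łojasiewicz condition

The previous examples start at critical points. The convergence theorem [BPV24, Thm. 4.2] excludes non-optimal critical points near the initialization. For a single data point, it assumes $|\nabla_x\ell|^2\ge2\ell$ and

$$\lambda_0=\int\sigma(w^\top x(s)+b)^2\,d\mu_0>0,\qquad L(\mu_0)<c\,\lambda_0^3, \tag{10}$$

where $c$ depends on the second moment of $\mu_0$. It concludes that every gradient flow converges to a global minimizer. We now show that the initialization need not determine this minimizer. We use the square loss on one output coordinate, as in the lifted architecture of [BPV24, Sec. 4.4].

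**Assumption 2.** There is a point $z_*$ with $\sigma'(z_*)=0$, $\sigma''(z_*)\neq0$ and $\sigma_*:=\sigma(z_*)\neq0$.

This holds for the cosine, GeLU and Swish, with $z_*$ a minimizer.

**Theorem 4.1.** *Let Assumption 2 hold, and let $\pi$ have a finite fourth moment and $\mathcal I(\pi)<\infty$. Take $d=2$ and $\ell(x,y)=\frac12(x_2-y)^2$. There are an input $x^0$ and an initialization $\mu_0$, with $|u|\sim\pi$, bounded inner weights and $\lambda_0=\sigma_*^2$, that have the following property.*

*Write $\mathrm{NODE}_{\mu_0}(x^0)=(o_1,o_2)$, and train on the single data point $(x^0,o_2+\kappa)$, where $\kappa>0$ is any sufficiently small number. Then there is $\eta_*>0$ such that, for each $\eta\in[0,\eta_*]$, some gradient flow from $\mu_0$ satisfies*

$$L(\mu_t)\le e^{-\sigma_*^2t}L(\mu_0),\qquad\mathsf d(\mu_t,\mu_\infty)\to0,\qquad\mathrm{NODE}_{\mu_\infty}(x^0)=(o_1+\eta,\ o_2+\kappa).$$

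*The initialization can be chosen either (i) identical in all layers, or (ii) of width one, meaning that each $\mu_0(\cdot|s)$ is a Dirac mass.*

Since $L(\mu_0)=\kappa^2/2$, condition (10) holds for small $\kappa$. The rest of this section proves the theorem.

### 4.1 Construction of the initialization

Replacing $(\sigma,u)$ by $(-\sigma,-u)$ if needed, we assume $\sigma''(z_*)>0$. Let $\rho$ be the following law of the pair $(s,U)$, with $s$ uniform.

* In case (i), $U$ is independent of $s$ and symmetric, with $|U|\sim\pi$. We set $s_j=2^{-j}$.
* In case (ii), $U=U(s)$ is the nonincreasing function with law $\pi$. We set $s_j=2^{-j}m_j$.

In both cases,

$$\rho\big([s_{j+1},s_j]\times(2^j,\infty)\big)\ge\alpha_j:=2^{-j-2}m_j. \tag{11}$$

Let $\mathbf e=(e_1+e_2)/\sqrt2$, and define

$$x^0=\Big(|\sigma_*|\int|U|\,d\rho\Big)e_1,\qquad\bar x(s)=x^0+\sigma_*\,\mathbf e\int_{[0,s]\times\mathbb R}U\,d\rho.$$

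Note that $\bar x_1\ge0$, and that $\bar x$ is constant in case (i). We call a neuron *active* if $U>2^{j_0}$ and *passive* otherwise. We initialize

$$(u,w,b)=\begin{cases}(U\mathbf e,\ e_1,\ z_*-\bar x_1(s))&\text{for active neurons},\\ (U\mathbf e,\ 0,\ z_*)&\text{for passive neurons}.\end{cases}$$

The trajectory of $x^0$ is then $\bar x$, and every preactivation $z=w^\top x+b$ equals $z_*$. In particular $\lambda_0=\sigma_*^2$.

We first train with an auxiliary smooth loss $\ell_0\ge0$, equal to a constant minus $x_2$ near $\bar x(1)$. A change of time will recover the square loss. Equations (1) and (2) give

$$\dot u=\sigma(z)p,\qquad\dot b=\langle p,u\rangle\sigma'(z),\qquad\dot w=\dot b\,x,\qquad p(t,s)=e_2+\int_{[s,1]\times\mathbb R}\dot b\,w\,d\rho. \tag{12}$$

One solution keeps the inner weights frozen:

$$z\equiv z_*,\qquad p\equiv e_2,\qquad u=U\mathbf e+t\sigma_*e_2,\qquad x(t,s)=\bar x(s)+ts\,\sigma_*^2e_2.$$

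For the $n$-th approximation we keep $x^0$, and define $\bar x$ and the initialization with the clipped $U$. The inequality $\bar x_1\ge0$ still holds, and so does (11) for $j\le n$. We use the input $x^0+\varepsilon e_1$ with $0<\varepsilon\le1/n$. The departure from the frozen solution is measured by

$$\xi(t,s)=x_1(t,s)-\bar x_1(s).$$

Lemma 2.1 gives

$$|x-\bar x|+|p-e_2|\le C\delta,\qquad|\partial_tx|\le C,\qquad|\theta_t-\theta_0|+|z-z_*|\le C\delta(1+|U|). \tag{13}$$

Hence $\langle p,u\rangle\ge U/2$ for active neurons. Passive neurons keep $(w,b)=(0,z_*)$, by uniqueness of the characteristics.

### 4.2 Absence of cancellations

Fix $a_0>0$ such that $\sigma''\ge c$ on $[z_*-a_0,z_*+a_0]$, and take $a\le a_0$. We say that an active neuron has *escaped* by time $t$ if its preactivation has reached $z_*+a$ during $[0,t]$. We write $\beta=b_t-b_0$.

**Lemma 4.1.** *Consider an active neuron at depth $s$, and assume $\xi(\cdot,s)>0$ on $[0,t]$. The following hold on this time interval.*

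*(a) Until it escapes, $\dot b\ge0$ and $z-z_*\ge\xi+\beta/2$.*

*(b) After it escapes, $\sigma(z)-\sigma_*\ge ca^2$.*

*(c) $\int_0^t|w_1\dot b|\,d\tau\le(C/a)\int_0^tw_1\dot b\,d\tau$.*

*Proof.* Integrating $\dot w=\dot b\,x$ gives

$$z(t)-z_*=\xi(t,s)+\int_0^t\big(1+\langle x(\tau,s),x(t,s)\rangle\big)\,\dot b(\tau)\,d\tau. \tag{14}$$

The factor in the integral equals $1+|\bar x(s)|^2+O(\delta)$, so it lies in $[\frac12,C]$. Initially $0<z-z_*=\xi<a$. As long as $\dot b$ has been nonnegative, (14) gives $z-z_*\ge\xi+\beta/2>0$. Since $\sigma'\ge0$ on $[z_*,z_*+a]$, this proves (a).

In this phase $w_1\ge1$, because $x_1=\bar x_1+\xi>0$. So (c) holds if the neuron has not escaped. At the time of escape, (14) gives $ca\le\beta\le2a$. We now distinguish two cases.

*Case 1: $\sigma'\ge0$ on $[z_*,\infty)$.* The argument for (a) continues to apply after the escape. Thus $w_1\dot b\ge0$ throughout, and $z-z_*\ge\beta/2\ge ca$ after the escape. This gives (b) and (c).

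*Case 2: $\sigma'$ takes a negative value on $(z_*,\infty)$.* Choose $z_1$ with $\sigma'(z_1)<0$, close enough to the infimum of such points that $\sigma>\sigma_*$ on $(z_*,z_1]$. This point does not depend on $a$. We claim that $z$ stays in $J=[z_*+a,z_1]$ after the escape. We have

$$\dot z=(1+|x|^2)\,\dot b+\langle w,\partial_tx\rangle. \tag{15}$$

Let $\Psi$ be a primitive of $\operatorname{sign}\sigma'$. Since $\dot b$ has the sign of $\sigma'(z)$, (15) gives $|\dot b|\le\frac d{dt}\Psi(z)+C|w|$. Set $B(t)=\int_0^t|\dot b|$, so that $|w|\le1+CB$. While $z$ remains in $J$, we obtain $B\le C+C\int_0^tB$. Grönwall's lemma then gives $B\le C$ and $|w|\le C$.

The last term of (15) is therefore bounded. At the endpoints of $J$, the first term points into $J$ and has size at least $c\,a\,2^{j_0}$. For large $j_0$, the preactivation cannot leave $J$. This proves the claim, and (b) follows.

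Since $B\le C$, (14) now reads $z-z_*=(1+|\bar x|^2)\beta+O(\delta)$. Hence $\beta\ge ca$ after the escape. Likewise $w_1=1+\bar x_1\beta+O(\delta)$ on all of $[0,t]$, so that

$$\int_0^tw_1\dot b\,d\tau=\beta+\tfrac12\bar x_1\beta^2+O(\delta)\ge ca.$$

As $\int_0^t|w_1\dot b|\le C$, this proves (c). ∎

We can now show that every neuron pushes the first coordinate in the same direction.

**Lemma 4.2.** *For $t\le T_0$, the function $\xi(t,\cdot)$ is nondecreasing, and*

$$\xi(t,s)\ge\varepsilon+\rho\big(\text{neurons of depth at most }s\text{ that have escaped by time }t\big).$$

*Proof.* Assume first that $\xi>0$ on $[0,t]\times[0,1]$. The last identity in (12) and Lemma 4.1(c) give

$$\int_0^t|p_1(\tau,s)|\,d\tau\le\frac Ca\int_0^tp_1(\tau,s)\,d\tau. \tag{16}$$

The forward equation reads $\xi(t,s)=\varepsilon+\int_{[0,s]\times\mathbb R}R\,d\rho$. Here the contribution of a neuron is

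$$R=\frac U{\sqrt2}\big(\sigma(z_t)-\sigma_*\big)+\int_0^tp_1(\tau)\,\sigma(z_\tau)\,\sigma(z_t)\,d\tau,$$

with $p_1$ evaluated at the depth of that neuron.

Suppose the neuron is passive, or has not escaped. Then the first term is nonnegative, and $\sigma(z_\tau)\sigma(z_t)=\sigma_*^2+O(a^2)$. By (16), the second term is at least $(\sigma_*^2-Ca)\int_0^tp_1$. This is nonnegative for small $a$, so $R\ge0$.

Suppose instead that the neuron has escaped. By (13), $|p_1|\le C\delta$ and $|\sigma(z_\tau)|\le CU$. The second term is thus bounded in absolute value by

$$C\delta U\big(|\sigma_*|+\sigma(z_t)-\sigma_*\big).$$

By Lemma 4.1(b), this is at most half of the first term when $\delta$ is small compared to $a^2$. Hence $R\ge c\,a^2U\ge1$ for large $j_0$.

This proves the lemma at time $t$, provided $\xi>0$ up to that time. At $t=0$ we have $R\ge0$ directly, because $|\xi|\le C\delta$ and $z_*$ is a local minimum of $\sigma$. So $\xi(0,\cdot)\ge\varepsilon$. Since $\xi$ is continuous, and positivity implies $\xi\ge\varepsilon$, positivity persists on $[0,T_0]$. ∎

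### 4.3 A continuum of limits

*Proof of Theorem 4.1.* We check (5) for $\Delta_j^n(t)=\xi(t,s_j)$ and $\varepsilon=1/n$. Suppose $\Delta^n_{j+1}\ge\alpha$ from time $t$ on. Take a neuron with $s\in[s_{j+1},s_j]$ and $U>2^j$. By Lemmas 4.1(a) and 4.2, it satisfies $\dot\beta\ge c2^j(\alpha+\beta)$ from time $t$ until it escapes. It escapes no later than when $\beta=2a$, hence before time $t+C2^{-j}\log(2/\alpha)$. Lemma 4.2 and (11) give (5). By Lemma 3.1,

$$\liminf_{n\to\infty}\ \min_{[t,T_0]}\xi(\cdot,1)>0\quad\text{for every }t\in(0,T_0],\text{ when }\varepsilon=1/n. \tag{17}$$

Let $f(t)=x_2(t,1)$. By (F2) we have $\dot f=\|\dot\theta\|^2\ge\|\sigma(z)p\|^2$. With (13) and Lemma 2.1(a), this gives $\sigma_*^2/2\le\dot f\le C$ on $[0,T_0]$.

Fix $0<\kappa\le\sigma_*^2T_0/4$ and $y=o_2+\kappa$. For large $n$ and all $\varepsilon\in[0,1/n]$, we have $|f(0)-o_2|\le\kappa/2$. So $f$ reaches $y$ at a unique time $\tau\in[c\kappa,T_0)$.

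For fixed $n$, the value $\xi(\tau,1)$ depends continuously on $\varepsilon$, by Lemma 2.2 and (F3). It vanishes at $\varepsilon=0$, where the flow is the frozen one. At $\varepsilon=1/n$ it is at least some $\eta_*>0$ independent of large $n$, by (17). Given $\eta\in[0,\eta_*]$, we can therefore choose $\varepsilon_n\in[0,1/n]$ such that $\xi(\tau,1)=\eta$.

Lemma 2.2 yields a flow $(\tilde\mu_t)$ for $\ell_0$, starting from $\mu_0$ and with input $x^0$. Its function $f$ obeys the same bounds. At the time $\tau$ when $f=y$, its output is $(o_1+\eta,y)$.

Finally, let $\vartheta$ solve $\dot\vartheta=y-f(\vartheta)$ with $\vartheta(0)=0$, and set $\mu_t=\tilde\mu_{\vartheta(t)}$. Passing from $\ell_0$ to $\ell$ multiplies the adjoint variable, and hence the velocity field, by $y-f$. So $(\mu_t)$ is a gradient flow for $\ell$. The error $y-f(\vartheta(t))$ decays exponentially at rate at least $\sigma_*^2/2$, and $\vartheta(t)$ increases to $\tau$. The theorem follows with $\mu_\infty=\tilde\mu_\tau$. ∎

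**Remark 4.1** (NODEs of finite width). In case (ii), all these flows have width one by (F1). They are solutions in $L^2([0,1],\Omega)$ of the usual adjoint gradient flow [Che+18]. That flow is unique whenever the initial weights satisfy $|\omega(s)|\le C\log(e/s)$, by Theorem 2.1. For every $\gamma>1$, Theorem 4.1 gives initial weights of size $\log^\gamma(e/s)$ with a continuum of flows. These weights belong to $L^q$ for every finite $q$.

## 5 Conclusion

The compact support assumption in the well-posedness theory of mean-field ResNets can be weakened to the divergence of one tail integral. For the law of the outer weights it can be weakened no further, whatever the non-affine activation. The additional flows are limits of well-posed trainings, with bounded weights and vanishing perturbations of the inputs. They persist in the regime where convergence is guaranteed, and there they lead to different trained networks.

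Several questions are left open.

* Our examples place the large neurons at unstable equilibria. We do not know whether uniqueness can fail when the inner weights have a smooth density and are independent of the outer weights.
* For monotone activations such as $\tanh$, our example uses a non-convex loss. Our examples with the square loss need an activation with a critical point.
* For unbounded activations, Theorem 2.1 also restricts the tails of the inner weights. We have not shown that this restriction is needed when the outer weights are initialized at zero.
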